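\documentclass[a4paper,10pt]{article}

\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amsthm,amssymb,enumerate}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defin}[thm]{Definition}

\begin{document}

\title{A note on the number of divergent modes\\ of spectral value iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the exact maximum modulus of the $k$-th eigenvalue of an orthogonally projected transition matrix on $N$ states, for all $k$ and $N$, and hence the exact worst-case number of divergent modes of spectral value iteration at every discount factor. We also prove a sharp inequality for the whole spectrum, and show that every real square matrix is a projected transition matrix, with two-sided bounds on the number of states required.
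\end{abstract}

\section{Introduction}

The algorithm of \cite{Liu} evaluates a policy in an MDP with $N$ states by replacing its transition matrix $P$ with $U^TPU$, where $U$ has $K$ orthonormal columns. Its convergence is guaranteed there for discount factors $\alpha<1/\sqrt N$. The note \cite{Mar} claims convergence for all $\alpha<1$, on the grounds that $U^TPU$ and $P$ have the same nonzero eigenvalues.

For $K<N$ both claims of \cite{Mar} are false. In the two-state example of \cite{TVR} one has
$$P=\begin{pmatrix}1&0\\1&0\end{pmatrix},\qquad U=\frac1{\sqrt5}\begin{pmatrix}2\\1\end{pmatrix},\qquad U^TPU=\frac65 .$$
It is then natural to ask what the spectrum of $U^TPU$ can really be. How many eigenvalues can the projection push out of the unit disc, and how far?

Stability criteria for a given chain and given features can be found in \cite{GB,WGP}. The work closest to our question is that of Carden and Embree \cite{CE,Emb}, who bound the modulus of the $k$-th eigenvalue of a projection of any matrix by the geometric mean of the $k$ largest singular values of that matrix. For transition matrices this gives $|\lambda_k|\le\sqrt{N/k}$, so at most $\alpha^2N$ modes of the iteration diverge. For $k=1$ the best constant $(1+\sqrt N)/2$ follows from the textbook inequality $\|x\|_1\|x\|_\infty\le\frac{1+\sqrt N}{2}\|x\|_2^2$, and we do not claim it as new. We know of no earlier sharp bound for $1<k<N$.

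In this note we prove the sharp inequality
$$\sum_i\big(2|\lambda_i(U^TPU)|-1\big)_+^2\le N,\qquad x_+:=\max\{x,0\},$$
and, as our main result, the formula
$$\max_{P,U}\,|\lambda_k(U^TPU)|=\bigg(\prod_{j=1}^k\frac{1+\sqrt{n_j}}2\bigg)^{1/k},$$
where $n_1,\dots,n_k$ are integers with sum $N$ that differ by at most one. This determines the worst-case number of divergent modes for all $N$ and $\alpha$. For $\alpha=0.95$, say, it is the integer part of $0.7858\ldots N$. We conclude with the inverse problem of realizing a prescribed matrix, or spectrum, with few states.

\section{Eigenvalues of compressions}

We first collect the linear algebra that we need. Eigenvalues $\lambda_i(M)$ are listed with algebraic multiplicity by nonincreasing modulus, so that $\rho(M)=|\lambda_1(M)|$. Singular values $\sigma_i(M)$ are also nonincreasing. The symbol $\preceq$ denotes the positive semidefinite order, and $\|\cdot\|_F$ the Frobenius norm.

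\begin{defin}
An isometry is a matrix $Y\in\CC^{N\times k}$ with $Y^*Y=I$. In that case $Y^*MY$ is called a compression of $M\in\CC^{N\times N}$ of order $k$. A matrix $X$ is a core of $M$ if
$$M=L^{1/2}XH^{1/2}\qquad\text{for some } L,H\succeq0 \text{ with } L+H=I.$$
It is a real core if $X,L,H$ are real.
\end{defin}

This factorization is due to Ando \cite{And}, who showed that the least spectral norm of a core is twice the numerical radius of $M$. We borrow the factorization, but keep track of all the singular values of the core.

\begin{prop}\label{core}
Let $X$ be a core of $M$, and let $A$ be a compression of $M$ of order $K$.
\begin{enumerate}[(i)]
\item $A$ has a core $X'$ with $\sigma_i(X')\le\sigma_i(X)$ for $i\le K$. It is a real core if all the data are real.
\item For every $k\le K$, the product $\lambda_1(A)\cdots\lambda_k(A)$ is the determinant of a compression of $M$ of order $k$.
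\item For every $k\le K$ we have $\prod_{i=1}^k2|\lambda_i(A)|\le\prod_{i=1}^k\sigma_i(X)$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $A=Y^*MY$. Put $L'=Y^*LY$ and $H'=Y^*HY$, so that $L'+H'=I$. The polar decomposition gives isometries $V,W$ with $L^{1/2}Y=VL'^{1/2}$ and $H^{1/2}Y=WH'^{1/2}$. Then $A=L'^{1/2}X'H'^{1/2}$ with $X'=V^*XW$, which proves (i).

For (ii), compress $A$ to the first $k$ vectors of an ordered Schur basis.

By (ii), it is enough to prove (iii) for $k=K$. If $l_i\in[0,1]$ are the eigenvalues of $L'$, then
$$|\det A|=|\det X'|\prod_{i=1}^K\sqrt{l_i(1-l_i)}\le2^{-K}\prod_{i=1}^K\sigma_i(X),$$
as required.
\end{proof}

All our upper bounds on eigenvalues use cores obtained in the following way.

\begin{prop}\label{make}
Let $M,H,Q\in\R^{N\times N}$, with $0\preceq H\prec I$ and $Q\succeq0$. If
$$M^T(I-H)^{-1}M\preceq H^{1/2}QH^{1/2},$$
then $M$ has a real core $X$ with $\sigma_i(X)^2\le\lambda_i(Q)$ for all $i$.
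\end{prop}

\begin{proof}
The hypothesis says that $\|(I-H)^{-1/2}Mx\|_2\le\|Q^{1/2}H^{1/2}x\|_2$ for all $x$. Hence $(I-H)^{-1/2}M=ZQ^{1/2}H^{1/2}$ for a real matrix $Z$ with $\|Z\|_2\le1$. Take $X=ZQ^{1/2}$ and $L=I-H$.
\end{proof}

To pass from products to sums we use a classical lemma of Weyl, see \cite[Section 3.3]{HJ}.

\begin{prop}\label{weyl}
Let $x_1\ge\dots\ge x_K\ge0$ and $y_1\ge\dots\ge y_K\ge0$ satisfy $x_1\cdots x_k\le y_1\cdots y_k$ for all $k\le K$. Then $\sum_i\varphi(x_i)\le\sum_i\varphi(y_i)$ for every convex nondecreasing $\varphi:[0,\infty)\to\R$.
\end{prop}

\section{Results on the projected transition matrix}

We follow the notation of \cite{Liu,Mar}, omitting the policy from the subscripts.
\begin{itemize}
\item $P\in\R^{N\times N}$ is a transition matrix: its entries are nonnegative and its rows sum to one.
\item $U\in\R^{N\times K}$ is an isometry, and $A:=U^TPU$.
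\item Given a cost vector $\underline c\in\R^N$ and $\alpha\in(0,1)$, the algorithm computes
$$\tilde V^{(0)}=0,\qquad \tilde V^{(\tau+1)}=U^T\underline c+\alpha A\tilde V^{(\tau)}.$$
\item A \emph{divergent mode} is an eigenvalue of $A$ with $\alpha|\lambda_i(A)|\ge1$, counted with multiplicity. Since $U^T$ is onto, the algorithm converges for every $\underline c$ exactly when there are no divergent modes.
\end{itemize}

We begin with the chains that will turn out to be extremal.

\begin{prop}\label{example}
Let $n_1,\dots,n_k$ be positive integers with sum $N$, and put $\omega_j=(1+\sqrt{n_j})/2$. There are an isometry $U\in\R^{N\times k}$ and transition matrices $P_1,P_2$ such that
$$U^TP_1U=\diag(\omega_1,\dots,\omega_k),\qquad (U^TP_2U)^k=\omega_1\cdots\omega_k\,I.$$
\end{prop}

\begin{proof}
Partition the states into sets $S_j$ of size $n_j$, and pick $h_j\in S_j$. Let $U$ have the orthonormal columns
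$$u_j=\frac{e_{h_j}+\one_{S_j}/\sqrt{n_j}}{\sqrt{2+2/\sqrt{n_j}}}.$$
They satisfy $(\one^Tu_j)\,u_j(h_j)=\omega_j$. Given a permutation $\pi$ of $\{1,\dots,k\}$, let $P$ send every state of $S_j$ to $h_{\pi(j)}$. The only nonzero entry in row $j$ of $U^TPU$ lies in column $\pi(j)$, and it equals $(\one^Tu_j)\,u_{\pi(j)}(h_{\pi(j)})$. The identity permutation gives $P_1$, and a $k$-cycle gives $P_2$.
\end{proof}

These bases can arise from a spectral choice. If all the $n_j$ equal $n$, the block of $PP^T+P^TP$ on $S_j$ is $\one\one^T+ne_{h_j}e_{h_j}^T$, and the $u_j$ are $k$ leading eigenvectors of $PP^T+P^TP$.

\begin{thm}\label{sum}
Every transition matrix $P$ has a real core $X$ with $\sigma_i(X)\le1+r_i$, where $r_1\ge\dots\ge r_N\ge0$ and $\sum_ir_i^2=N$. Consequently, for every $U$,
\begin{equation}\label{eq:sum}
\sum_{i=1}^K\big(2|\lambda_i(A)|-1\big)_+^2\le N.
\end{equation}
Equality holds for each pair $(P_1,U)$ of Proposition \ref{example}.
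\end{thm}

\begin{proof}
Consider the system
\begin{equation}\label{eq:fix}
r_j(1+r_j)=\sum_iP_{ij}(1+r_i),\qquad j=1,\dots,N.
\end{equation}
For $r\in[0,N]^N$ the right-hand side lies in $[0,N(1+N)]$, so it equals $r_j'(1+r_j')$ for a unique $r_j'\in[0,N]$. The map $r\mapsto r'$ is continuous, and Brouwer's theorem gives a solution of \eqref{eq:fix}. Summing \eqref{eq:fix} over $j$ gives $\sum_jr_j^2=N$. Label the states so that the $r_j$ are nonincreasing, and put
$$H=\diag\Big(\frac{r_j}{1+r_j}\Big),\qquad Q=\diag\big((1+r_j)^2\big).$$
For $x\in\R^N$, Jensen's inequality and \eqref{eq:fix} give
$$x^TP^T(I-H)^{-1}Px=\sum_i(1+r_i)\Big(\sum_jP_{ij}x_j\Big)^2\le\sum_jr_j(1+r_j)x_j^2=x^TH^{1/2}QH^{1/2}x.$$
Proposition \ref{make} now provides the core. By Proposition \ref{core}(iii),
$$\prod_{i=1}^k2|\lambda_i(A)|\le\prod_{i=1}^k(1+r_i)\qquad(k\le K),$$
and \eqref{eq:sum} follows from Proposition \ref{weyl} with $\varphi(x)=(x-1)_+^2$. The last claim holds because $(2\omega_j-1)^2=n_j$.
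\end{proof}

In particular $|\lambda_k(A)|\le(1+\sqrt{N/k})/2$, and this is attained when $k$ divides $N$. However, discount factors close to one correspond to $N/2<k<N$, where divisibility fails. There we have to use the fact that a state cannot be split between two of the sets $S_j$. The proof needs some elementary estimates.

\begin{lem}\label{const}
For an integer $n\ge1$ let $a=\sqrt n$, $b=\sqrt{n+1}$, and
$$c=2\log\frac{1+b}{1+a},\qquad t=(1+a)^2e^{-cn},\qquad p=\frac1{1+a},\qquad\gamma=\frac{a}{1+a}\,e^c,$$
so that $(1+r)^2=te^{cr^2}$ for both $r\in\{a,b\}$. Then:
\begin{enumerate}[(i)]
\item $p/b\le c\le p/a$;
\item $t\ge1+b$ and $\gamma<1$;
\item $1\le\exp\big(p-\frac1{1+r}\big)\le\gamma\big(1+\frac1r\big)\le e^c$ for $r\in\{a,b\}$;
\item if $d\ge1$ and $m\ge0$ are integers, and we set $r=a$ when $d\le n$ and $r=b$ when $d\ge n+1$, then
$$\Big(1+\frac1r\Big)\frac{d+mr}{t}\le\exp\Big(cd+\frac{m-1}{1+r}\Big).$$
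\end{enumerate}
\end{lem}

\begin{proof}
(i) We have $c=\int_a^b\frac{2\,dx}{1+x}$. Put $\nu=(a+b)/2$ and $h=(b-a)/2<1$, and note that $2(b-a)=1/\nu$. The integrand is decreasing and convex, so
$$\frac1{\nu(1+\nu)}\le c\le\frac1{\nu(1+a)}\le\frac pa.$$
It remains to observe that $b(1+a)-\nu(1+\nu)=h-h^2\ge0$.

(ii) By (i), $c(n+1)\le(a^2+1)/(a^2+a)\le1$. Thus $t\ge(1+b)^2/e$, which is at least $1+b$ for $n\ge2$ because $1+\sqrt3>e$. For $n=1$ we have $t=16/(1+\sqrt2)^2>1+\sqrt2$. Also $c\le p<\log(1+1/a)$, so $\gamma<1$.

(iii) We have
$$\log\Big(\gamma\Big(1+\frac1r\Big)\Big)=c-\int_a^r\frac{dx}{x(1+x)},\qquad p-\frac1{1+r}=\int_a^r\frac{dx}{(1+x)^2}.$$
Both integrands are positive, and for $x\ge1$ their sum is at most $2/(1+x)$. The sum of the two integrals is therefore at most $c$.

(iv) The inequality $y\le e^{y-1}$ gives
$$\Big(1+\frac1r\Big)\frac{d+mr}t=e^{cr^2}\,\frac{d+mr}{r(1+r)}\le\exp\Big(cr^2+\frac{d-r^2}{r(1+r)}+\frac{m-1}{1+r}\Big).$$
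By (i), $\frac1{b(1+b)}\le c\le\frac1{a(1+a)}$. Since $d-r^2\le0$ when $r=a$, and $d-r^2\ge0$ when $r=b$, in both cases $\frac{d-r^2}{r(1+r)}\le c(d-r^2)$.
\end{proof}

\begin{thm}\label{main}
Let $1\le k\le N$ and $n=\lfloor N/k\rfloor$. Write $N=n_1+\dots+n_k$ with $n_j\in\{n,n+1\}$, and put
$$\Lambda(N,k)=\bigg(\prod_{j=1}^k\frac{1+\sqrt{n_j}}2\bigg)^{1/k}.$$
For every transition matrix $P$ and every isometry $U$ with $K\ge k$ columns,
$$|\lambda_k(A)|\le|\lambda_1(A)\cdots\lambda_k(A)|^{1/k}\le\Lambda(N,k).$$
Both inequalities are equalities for some $P$ and $U$ with $K=k$.
\end{thm}

\begin{proof}
The first inequality is clear, and the pair $(P_2,U)$ of Proposition \ref{example} gives equality in both. Take the constants of Lemma \ref{const}. Since $(1+\sqrt{n_j})^2=te^{cn_j}$, by Proposition \ref{core}(ii) it is enough to prove
\begin{equation}\label{eq:goal}
4^k|\det Y^*PY|^2\le t^ke^{cN}
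\end{equation}
for every isometry $Y\in\CC^{N\times k}$.

\medskip\noindent\emph{Step 1: reduction to deterministic chains.}
We have $Y^*PY=\sum_i(Y^*e_i)(e_i^TP)Y$. The $i$-th term has rank at most one and a fixed left factor, so the determinant is an affine function of each single row of $P$. Its modulus is convex in that row, and is maximized at a vertex of the simplex. Treating the rows one at a time, we may assume that $P$ sends each state $i$ to a single state $f(i)$. Column $j$ of $P$ is then the indicator of $B_j:=f^{-1}(j)$.

\medskip\noindent\emph{Step 2: light and heavy states.}
Let $s_j=\sum_{l\ge1}|f^{-l}(j)|$. This is infinite if $j$ lies on a cycle of $f$, and otherwise it counts the other states that lead to $j$. In all cases
$$s_j=\sum_{i\in B_j}(1+s_i).$$
Call $j$ \emph{light} if $s_j\le b$, and \emph{heavy} otherwise. The map $f$ sends heavy states to heavy states, and every orbit eventually becomes heavy. For heavy $j$, let $C_j$ be the set of heavy states in $B_j$, and put
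$$m_j=|C_j|,\qquad d_j=m_j+\sum_{i\in B_j\setminus C_j}(1+s_i)\ge1.$$
The integer $d_j$ counts the states $x$ for which $j$ is the first heavy term of $f(x),f^2(x),\dots$ Moreover, every heavy state lies in exactly one $C_j$. Therefore
\begin{equation}\label{eq:count}
\sum_{j\text{ heavy}}d_j=N,\qquad\sum_{j\text{ heavy}}(m_j-1)=0.
\end{equation}
For heavy $j$ we now set $r_j=a$ if $d_j\le n$, and $r_j=b$ otherwise.

\medskip\noindent\emph{Step 3: construction of a core.}
Define a symmetric block diagonal matrix $H$ as follows.
\begin{itemize}
\item Each light state $i$ is a block, with entry $s_i/(1+s_i)$.
\item Each nonempty $C_j$ is a block. On it, $H$ acts as $r_j/(1+r_j)$ on the constant vectors, and as $\gamma$ on their orthogonal complement.
\end{itemize}
Let $H_0$ be the restriction of $H$ to the heavy states. By Lemma \ref{const}(ii) and (iii), we have $0\preceq H\prec I$ and $0\prec H_0\preceq\gamma I$. Every block of $H$ lies inside a single $B_j$. Hence $P^T(I-H)^{-1}P$ is diagonal, with entries
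$$T_j=\one_{B_j}^T(I-H)^{-1}\one_{B_j}=\begin{cases}s_j&\text{if $j$ is light},\\ d_j+m_jr_j&\text{if $j$ is heavy}.\end{cases}$$
Let $\Delta=\diag(\max\{t\gamma,T_j\})_{j\text{ heavy}}$. Define $Q$ as the direct sum of $tI$ on the light states and $H_0^{-1/2}\Delta H_0^{-1/2}$ on the heavy states.

For light $j$ we have $1+s_j\le1+b\le t$, and so $T_j\le ts_j/(1+s_j)$. For heavy $j$ we have $T_j\le\Delta_{jj}$. Thus
$$P^T(I-H)^{-1}P\preceq H^{1/2}QH^{1/2}.$$
Also $\Delta\succeq t\gamma I\succeq tH_0$, so $Q\succeq tI$. Propositions \ref{make} and \ref{core}(iii) then give
\begin{equation}\label{eq:det}
4^k|\det Y^*PY|^2\le\prod_{i=1}^k\lambda_i(Q)\le t^k\det(Q/t)=t^k\,\frac{\det(\Delta/t)}{\det H_0}.
\end{equation}

\medskip\noindent\emph{Step 4: estimate of the determinant.}
By construction,
$$\det H_0=\prod_{j:\,m_j\ge1}\gamma^{m_j-1}\frac{r_j}{1+r_j}.$$
By \eqref{eq:count}, the total exponent of $\gamma$ equals the number of heavy $j$ with $m_j=0$. Assigning one factor $\gamma$ to each such $j$, we obtain
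$$\frac{\det(\Delta/t)}{\det H_0}=\prod_{j\text{ heavy}}E_j,\qquad
E_j=\begin{cases}(1+1/r_j)\max\{\gamma,\,T_j/t\}&\text{if }m_j\ge1,\\[2pt]
\max\{1,\,d_j/(t\gamma)\}&\text{if }m_j=0.\end{cases}$$
We claim that
\begin{equation}\label{eq:local}
E_j\le\exp\big(cd_j+p(m_j-1)\big).
\end{equation}

Suppose that $m_j\ge1$. Lemma \ref{const}(iii) gives $(1+1/r_j)\gamma\le e^c\le e^{cd_j}$. Lemma \ref{const}(iv) bounds $(1+1/r_j)T_j/t$ by the right-hand side of \eqref{eq:local}, because $1/(1+r_j)\le p$.

Suppose that $m_j=0$. Then $d_j=s_j>b$, so $1\le e^{cd_j-p}$ by Lemma \ref{const}(i). Parts (iv) and (iii) of the lemma give
$$\frac{d_j}{t\gamma}=\frac{(1+1/r_j)\,d_j/t}{\gamma(1+1/r_j)}\le\frac{\exp\big(cd_j-\frac1{1+r_j}\big)}{\exp\big(p-\frac1{1+r_j}\big)}=e^{cd_j-p}.$$

This proves \eqref{eq:local}. By \eqref{eq:count} the product of the $E_j$ is at most $e^{cN}$, and so \eqref{eq:det} implies \eqref{eq:goal}.
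\end{proof}

We can now count the divergent modes. Let $g:[1,\infty)\to[0,\infty)$ be the increasing bijection that equals $\log\frac{1+\sqrt n}2$ at each integer $n$ and is linear between consecutive integers.

\begin{cor}\label{modes}
For every $N$ and $\alpha\in(0,1)$, the largest number of divergent modes, over all $P$, $K$ and $U$, is
$$\bigg\lfloor\frac N{g^{-1}(\log(1/\alpha))}\bigg\rfloor.$$
For $\alpha\ge2/(1+\sqrt2)\approx0.828$ this equals
$$\Bigg\lfloor N\,\frac{\log\frac{1+\sqrt2}{2}}{\log\frac{1+\sqrt2}{2\alpha}}\Bigg\rfloor.$$
\end{cor}

\begin{proof}
We have $\log\Lambda(N,k)=g(N/k)$. By Theorem \ref{main}, at least $k$ divergent modes can occur if and only if $g(N/k)\ge\log(1/\alpha)$. The second formula follows from $g(x)=(x-1)\log\frac{1+\sqrt2}2$ on $[1,2]$.
\end{proof}

The count is zero exactly when $\alpha<2/(1+\sqrt N)$, so this is the range in which the convergence statement of \cite{Mar} holds. Outside it, the extremal example satisfies $(\alpha A)^k=(\alpha\Lambda(N,k))^kI$, and the algorithm diverges for every cost with $U^T\underline c\ne0$.

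Finally, we show that the number of states is the only obstruction on $A$. For $A\in\R^{K\times K}$, let $N(A)$ be the least $N$ for which $A=U^TPU$ with some $P$ and $U$. Let $\kappa(A)$ be the infimum of $\|X\|_F$ over the real cores $X$ of $A$. The choice $L=H=I/2$ shows that $\kappa(A)\le2\|A\|_F$.

\begin{thm}\label{inverse}
For every $A\in\R^{K\times K}$,
$$\big(\kappa(A)-\sqrt K\big)_+^2\le N(A)\le\kappa(A)^2+2K+1.$$
If $z=(z_1,\dots,z_K)$ is a multiset of complex numbers invariant under conjugation, the least number of states $N(z)$ for which $z$ is the spectrum of some $U^TPU$ satisfies
$$\sum_i(2|z_i|-1)_+^2\le N(z)\le\sum_i(2|z_i|)^2+2K+1.$$
The left inequality is an equality whenever $z_i=(1+\sqrt{n_i})/2$ with positive integers $n_i$.
\end{thm}

\begin{proof}
If $A=U^TPU$ on $N$ states, Theorem \ref{sum} and Proposition \ref{core}(i) give
$$\kappa(A)\le\Big(\sum_{i=1}^K(1+r_i)^2\Big)^{1/2}\le\sqrt K+\sqrt N.$$

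Conversely, let $A=L^{1/2}XH^{1/2}$ with a real core $X$. Take a real singular value decomposition $X=\sum_{j=1}^K\sigma_jv_jw_j^T$, and put $q_j=\lfloor\sigma_j^2\rfloor+1$. We list the states together with their rows of $U$ and their transitions.
\begin{itemize}
\item There is one absorbing state $o$, with row zero.
\item For each $j$ there is a state $h_j$ with row $w_j^TH^{1/2}$, which moves to $o$.
\item For each $j$ there are $q_j$ states with row $v_j^TL^{1/2}/\sqrt{q_j}$. They move to $h_j$ with probability $\sigma_j/\sqrt{q_j}$, and to $o$ otherwise.
\end{itemize}
Then $U^TU=H+L=I$, and
$$U^TPU=\sum_jq_j\,\frac{L^{1/2}v_j}{\sqrt{q_j}}\,\frac{\sigma_j}{\sqrt{q_j}}\,w_j^TH^{1/2}=A.$$
The number of states is $1+K+\sum_jq_j\le\|X\|_F^2+2K+1$. Taking the infimum over $X$ proves the first statement.

The lower bound on $N(z)$ and its equality case are contained in Theorem \ref{sum}. For the upper bound, choose a real normal matrix $A$ with spectrum $z$, for which $\kappa(A)^2\le4\|A\|_F^2=4\sum_i|z_i|^2$.
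\end{proof}

Thus $\sqrt{N(A)}$ is within $\sqrt{3K}$ of $\kappa(A)$, and $\sqrt{N(z)}$ is within $\sqrt{3K}$ of $2\|z\|_2$. These estimates say little about spectra near the unit disc, but they give $N(z)\sim4\|z\|_2^2$ whenever $\|z\|_2^2/K\to\infty$. A large eigenvalue $\lambda$ therefore costs about $4|\lambda|^2$ states, whatever its argument, and the costs of different eigenvalues add up.

\end{document}
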